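# A Simpler Proof of Zhao's Stationary Distribution Theorem, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao's theorem says that a sequential recurrent stochastic binary network has a unique stationary distribution, which is approximately Boltzmann-Gibbs when the network is large and symmetric. A short proof is given for networks with no deterministic connection. The original proof also needs this condition, and uniqueness can fail without it. The approximation concerns the conditional law of one unit given the others, in mean Kullback-Leibler divergence. For symmetric weights and large input variances the error is at most 0.01, plus an explicit term which vanishes when the variances are equal. Detailed balance is replaced by stationarity applied to a single function. An example shows that approximation in total variation can fail at every temperature.

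**Key words:** stochastic binary network; stationary distribution; Boltzmann-Gibbs distribution; Markov random field

The recurrent stochastic binary network (RSBN) of Zhao [1] consists of threshold units joined by random connections. The main result about it, Theorem 1 of [1], compares its stationary distribution with that of a Boltzmann machine. The argument there checks irreducibility and aperiodicity, replaces the input of a unit by a Gaussian variable, fits a logistic curve, and verifies detailed balance for the fitted transition probabilities.

That argument leaves several points open. Irreducibility is deduced from the probability of a tie, which is zero when the number of units is even. The input variance is treated as common to all units. Most importantly, "approximately" is not defined, and the passage from approximate detailed balance to the stationary distribution itself is not justified.

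Obtaining a temperature from synaptic noise goes back to Shaw and Vasudevan [2], and the logistic fit to the normal curve goes back to Haley [3]. Neftci et al. [4] use both ideas in a related model, point out the role of unequal variances, and test the stationary distribution numerically. For general single-site chains, Takabatake and Akaho [5] compare distributions through their conditional laws, as is done here. The closest rigorous argument is that of Lin, Smith and Zhao [6, proof of Theorem 3.2]. They bound the conditional error of a stationary distribution by the error of the updates, using convexity and two applications of the entropy chain rule.

In this paper the Gaussian and logistic approximations are kept, and the Markov chain part is reduced to two observations. Uniqueness follows because every unit can take either value. The comparison with the Boltzmann-Gibbs distribution follows because one function has zero mean change at stationarity. This gives an exact identity containing the single-site inequality of [6]. No tie estimate, aperiodicity, detailed balance or chain rule is needed. The only outside tools in the main proof are the central limit theorem, Chebyshev's inequality, and the basic theorem on irreducible finite chains.

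## 1 Definition

**Definition 1.** A sequential RSBN has $n\ge2$ units, states $S\in\{-1,1\}^n$, weights $w_{kl}\in[-1,1]$ for $k\ne l$, and a parameter $\beta\in[0,1]$. In one step a unit $k$ is chosen uniformly, and fresh independent signs $W_{kl}$ with means $\beta w_{kl}$ are drawn. Then $S_k$ becomes the sign of
$$X_k=\sum_{l\ne k}W_{kl}S_l,$$
with a fair coin deciding ties. The network is *symmetric* if $w_{kl}=w_{lk}$ for all $k\neq l$.

Write $p_k=p_k(S)$ for the probability that the chosen unit $k$ becomes $+1$. It does not depend on $S_k$. The mean and variance of $X_k$ are
$$\mu_k=\beta\sum_{l\ne k}w_{kl}S_l,\qquad \sigma_k^2=\sum_{l\ne k}(1-\beta^2w_{kl}^2).$$

As in the proof in [1], we require that no connection be deterministic:
$$\beta|w_{kl}|<1\quad\text{for all }k\ne l. \tag{1}$$
This is automatic for $\beta<1$. The statement in [1] omits (1), but it is then false. If $\beta=1$ and all weights equal $1$, both constant states are absorbing.

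For a strictly positive distribution $\nu$ on states, let $\nu_k=\nu_k(S)$ be the conditional probability that $S_k=1$ given the other units. These functions determine $\nu$, since they give the ratio of the probabilities of any two adjacent states. Let $\Phi$ be the standard normal distribution function, and put
$$L(x)=\frac1{1+e^{-x}},\qquad \operatorname{logit}u=\ln\frac u{1-u},\qquad D(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}.$$
The inequality $\ln y\le y-1$ gives
$$0\le D(u\|v)\le\frac{(u-v)^2}{v(1-v)}. \tag{2}$$

## 2 The Stationary Distribution

We use the energy and the constant $c=1.699$ of [1].

**Definition 2.** For a symmetric RSBN satisfying (1), put $\sigma=\max_k\sigma_k$ and $T=2\sigma/c=\sigma/0.8495$. Its energy and Boltzmann-Gibbs distribution are
$$H(S)=-\frac\beta2\sum_{k\ne l}w_{kl}S_kS_l,\qquad q(S)=\frac1Ze^{-H(S)/T}.$$

Changing $S_k$ from $-1$ to $1$ lowers $H$ by $2\mu_k$, so
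$$q_k=L(2\mu_k/T)=L(c\mu_k/\sigma). \tag{3}$$

The first bound below is the classical logistic fit, which [1] quotes without proof. We verify it to keep the argument self-contained.

**Lemma 1.** For every real $x$, both $|\Phi(x)-L(cx)|$ and $D(\Phi(x)\|L(cx))$ are less than $0.01$.

*Proof.* By symmetry take $x\ge0$. Put $v=L(cx)$ and $d=\Phi(x)-v$, so that $d(0)=d(\infty)=0$. The derivative $d'$ has the sign of
$$r(x)=2\ln\cosh\frac{cx}2-\frac{x^2}2+\ln\frac4{c\sqrt{2\pi}}.$$
Since $r'(x)=c\tanh(cx/2)-x$ is strictly concave and vanishes at $0$, the function $r$ has at most two positive zeros. It changes sign in $(0.56,0.57)$ and in $(2.03,2.04)$, where $d$ is within $10^{-4}$ of $-0.0091$ and $0.0096$ respectively. Hence $|d|<0.01$, and $d$ decreases to $0$ beyond $2.04$.

For $x\le2.5$ we have $v(1-v)>0.013$. For $x\ge2.5$ we have $0\le d\le1-v$ and $d/v<0.008/0.98$. In both cases (2) gives $D<0.01$. □

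**Theorem 1.** A sequential RSBN satisfying (1) has a unique stationary distribution $\pi$, and $\pi$ is strictly positive.

Moreover, there is an absolute constant $\sigma_0$ with the following property. Suppose that the network is also symmetric and that all $\sigma_k\ge\sigma_0$. Put $\varepsilon_k=0.01+e^{-1}\ln(\sigma/\sigma_k)$. Then
$$|p_k(S)-q_k(S)|\le\varepsilon_k\quad\text{for all }k\text{ and }S, \tag{4}$$
$$\frac1n\sum_k\mathbb E_\pi D(\pi_k\|q_k)\le\frac1n\sum_k\varepsilon_k. \tag{5}$$
In particular, for symmetric weights with $\beta|w_{kl}|\le b<1$, both bounds hold whenever $n\ge1+\sigma_0^2/(1-b^2)$.

*Proof.* **Uniqueness.** By (1), the terms of $X_k$ can all be $+1$ and can all be $-1$. Thus $0<p_k<1$, and the chain is irreducible. A finite irreducible chain has exactly one stationary distribution, and it is strictly positive.

**One unit.** Put $x=\mu_k/\sigma_k$. Reversing all states if necessary, assume $x\ge0$. We claim that, once $\sigma_k$ exceeds an absolute constant,
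$$|p_k-L(cx)|\le0.01,\qquad D(p_k\|L(cx))\le0.01. \tag{6}$$
Otherwise take counterexamples with $\sigma_k\to\infty$ and $x\to x_*\in[0,\infty]$. The central limit theorem applies to independent, uniformly bounded summands whose total variance tends to infinity. So if $x_*$ is finite, then $p_k\to\Phi(x_*)$, contradicting Lemma 1. If $x_*=\infty$, Chebyshev's inequality gives $1-p_k\le x^{-2}$. Both quantities in (6) then tend to zero, because
$$D(p_k\|L(cx))\le-\ln L(cx)+(1-p_k)cx.$$
This proves (6).

If $\sigma_k=\sigma$, then $L(cx)=q_k$ by (3). In general we reach $q_k$ by lowering $t$ in $L(tx)$ from $c$ to $c\sigma_k/\sigma$. The derivatives
$$\partial_tL(tx)=xL(tx)(1-L(tx)),\qquad -\partial_tD(p_k\|L(tx))=x(p_k-L(tx))$$
are both at most $xe^{-tx}\le1/(et)$. Integrating in $t$ gives (4), and also $D(p_k\|q_k)\le\varepsilon_k$.

**The whole network.** Start the chain from $\pi$ and consider $F=\ln(\pi/q)$. Given the other units, an update of unit $k$ changes the probability of $S_k=1$ from $\pi_k$ to $p_k$. Changing $S_k$ from $-1$ to $1$ adds $\operatorname{logit}\pi_k-\operatorname{logit}q_k$ to $F$. The mean of $F$ is unchanged by one step, so
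$$\sum_k\mathbb E_\pi\big[(p_k-\pi_k)(\operatorname{logit}\pi_k-\operatorname{logit}q_k)\big]=0.$$
By the definition of $D$, the bracket equals $D(p_k\|q_k)-D(p_k\|\pi_k)-D(\pi_k\|q_k)$. Therefore
$$\sum_k\mathbb E_\pi D(\pi_k\|q_k)+\sum_k\mathbb E_\pi D(p_k\|\pi_k)=\sum_k\mathbb E_\pi D(p_k\|q_k). \tag{7}$$
The second sum is nonnegative and the right side is at most $\sum_k\varepsilon_k$. This proves (5). □

When the variances are equal, as the formula for $q$ in [1] presupposes, every $\varepsilon_k$ is $0.01$. Bound (4) is exactly the approximate detailed balance with which the proof in [1] ends. Indeed, if $P$ is the transition matrix and $S,S'$ differ only at $k$, then
$$|q(S)P(S,S')-q(S')P(S',S)|=\frac{q(S)+q(S')}{n}\,|p_k-q_k|.$$
Bound (5) supplies the conclusion about $\pi$ itself. Its left side is the full conditional divergence of [5], which vanishes only when $\pi=q$.

The function $\ln(\pi/q)$ comes from the free energy method for spin systems, as in Holley [7]. The expansion of the bracket is the usual three-point identity for Bregman divergences [8].

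## 3 RSBNs and Markov Random Fields

The same notation gives a brief proof of the second theorem of [1]. Call $l$ a neighbour of $k$ if $w_{kl}$ or $w_{lk}$ is nonzero.

**Theorem 2.** If a sequential RSBN satisfies (1) and $\pi$ satisfies detailed balance, then $\pi$ is a Markov random field. That is, each $\pi_k$ depends only on the neighbours of $k$.

*Proof.* Detailed balance across a change of $S_k$ reads $(1-\pi_k)p_k=\pi_k(1-p_k)$, so $\pi_k=p_k$. If $w_{kl}=0$, then $W_{kl}S_l$ is a fair sign for either value of $S_l$. Hence $p_k$ does not depend on $S_l$. □

## 4 RSBNs and Boltzmann Machines

Two stronger readings of "approximately" are false. The examples showing this are not used in the proofs above.

**Unequal variances cannot be ignored in (4), at any temperature.** Take $\beta=0.99$. Give weight $1$ to every connection of unit $1$, and weight $1/2$ to all other connections. Then $\sigma_1/\sigma_2\to0.162\ldots$ as $n\to\infty$. Choose states $S,S'$ with $\mu_1(S)\le\mu_2(S')$, both equal to $2\sigma_1+O(1)$.

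At every positive temperature, $q_1(S)\le q_2(S')$. But the central limit theorem gives $p_1(S)>0.97$ and $p_2(S')<0.63$ for large $n$. So one of the two errors exceeds $0.17$.

**The total variation distance can tend to 1, however the temperature is chosen.** Take $\beta=1$ and two groups of $m=n/2$ units, with $n$ large. The weights are zero between the groups and $2u/\sqrt n$ within a group. Here $u=5/4$ in the first group and $u=2$ in the second. All variances are $n+O(1)$.

Let $y$ be the mean state of a group. For a unit in that group, $p_k=f(y)+o(1)$ uniformly, where $f(z)=\Phi(uz)$. Also $p_k$ depends only on the number $j$ of other units of the group in state $+1$; call its value $a_j$. Give a group configuration with $j$ positive units the weight $\prod_{i=0}^{j-1}a_i/(1-a_i)$. The product of the two group weights satisfies detailed balance, so it is proportional to $\pi$. By Stirling's formula, the law of $y$ is proportional to
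$$\exp\left\{\frac m2\int_0^y\left(\operatorname{logit}f(z)-\operatorname{logit}\frac{1+z}2\right)dz+o(m)\right\}.$$
Thus $y$ concentrates near the maximizers of this even integral, whose integrand has the sign of $2f(z)-1-z$.

Now take Boltzmann-Gibbs distributions with energy $H$ at arbitrary temperatures $T_n>0$. Pass to a subsequence on which $\sqrt n/T_n\to\tau\in[0,\infty]$. For finite $\tau$ the same formula holds with $2f(z)-1=\tanh(\tau uz)$. For $\tau=\infty$ we have $|y|\to1$ in probability.

- If $\tau>4/5$, consider the first group. Under the Boltzmann-Gibbs law, $y$ concentrates away from $0$. Under $\pi$ it tends to $0$, since $2\Phi(5z/4)-1\le\frac54\sqrt{2/\pi}\,z<z$ for $z>0$.
- If $\tau\le4/5$, consider the second group. The Boltzmann-Gibbs maximizers satisfy $|y|\le\tanh1.6<0.922$. Those for $\pi$ satisfy $|y|\ge0.93$, since the concave function $2\Phi(2z)-1-z$ vanishes at $0$ and is positive at $0.93$.

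In either case the two laws concentrate on disjoint sets. Their total variation distance therefore tends to $1$.

## 5 Conclusions

For a sequential RSBN with no deterministic connection, uniqueness follows from $0<p_k<1$. For symmetric weights and large input variances, the Boltzmann-Gibbs approximation of the conditional laws follows from an estimate for one unit and the identity (7). As in [1], the required size of the network is not computed. The examples show that condition (1) and the variance term in (4) cannot simply be dropped, and that (5) cannot be replaced by closeness in total variation.
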